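# Why is One Gradient Step Optimal for In-Context Autoregressive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander, Giryes, Suzuki, Blondel and Peyré (2024) studied a linear attention layer trained to continue sequences $s_{t+1}=Ws_t$, with $W$ a random diagonal unitary matrix. They proved that, on augmented tokens, the optimal layer estimates $W$ by one step of gradient descent, and they computed the step size. We give a short proof of this theorem, including the exact step size and the description of all minimizers. The prediction is a polynomial in the eigenvalues of $W$ and their inverses, and the gradient step is the only part of it with the same degree as the target. The loss can then be read off as a sum of squared coefficients, without case analysis. The argument also applies to non-commuting matrices, such as Haar-distributed unitary ones.

## 1 Introduction

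A Transformer (Vaswani et al., 2017) that continues a sequence $s_{t+1}=Ws_t$ must extract $W$ from the tokens it has seen, since $W$ changes from one sequence to the next. Von Oswald et al. (2023b) constructed a linear attention layer that does so by taking a gradient step on a least-squares objective. Sander et al. (2024, §4, Proposition 2) showed that, under structural assumptions, this construction is what minimizing the next-token loss produces.

We take this as the main theorem of their paper: it is the first result they announce and has by far the longest proof. Their results on non-augmented tokens concern a different model and are not revisited here.

Their proof expands the squared error into a sum over eight indices and determines which terms survive the expectation. We show that this computation is unnecessary if one sorts the terms by degree before squaring.

**The contributions are as follows.**

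- After discussing earlier work in §2 and fixing the setting in §3, we reprove the theorem in §4. The complete proof, in Appendix A.1, rests on two facts: monomials on the torus are orthonormal, and a divisor of $z^3$ is a monomial.
- In §5, we show that commutativity is needed only to evaluate the step size. The form of the minimizers comes from the symmetry $W\mapsto zW$, $|z|=1$.

**Notations.** The adjoint is $^\star$, the Hermitian product is $\langle x|y\rangle=y^\star x$, and $\|\cdot\|$ is the associated norm. The all-ones vector is $1_d$. Powers of $\lambda\in\mathbb C^d$ are taken entrywise. We fix $d\ge1$ and $T_{\max}\ge2$, and $\sum_T$ stands for $\sum_{T=2}^{T_{\max}}$.

## 2 Background and previous works

**In-context linear regression.** Von Oswald et al. (2023a) observed that linear attention (Katharopoulos et al., 2020) can execute a gradient step on regression examples in its prompt. Ahn et al. (2023), Mahankali et al. (2024) and Zhang et al. (2024) proved that such a step, possibly preconditioned, is optimal for one layer. Mahankali et al. use a sign symmetry to discard terms of odd degree in the labels. Our use of degree is a complex analogue of that argument.

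**Autoregressive data.** The closest work is Sander et al. (2024). The theorem is theirs. So are the use of the moments $\mathbb E\lambda_j^k=\delta_{k=0}$, the view of the output as a polynomial, and the splitting of the loss into a scalar quadratic and a nonnegative remainder. What we add is a direct route to that splitting and to its equality case.

Zheng et al. (2024) analyze gradient flow on a closely related model from a structured initialization. Their Theorem 4.3 treats $s_1=1_d$ with off-diagonal gradients clipped, by computing expected gradients. Sander and Peyré (2025) construct deep Transformers for next-token prediction, and Vladarean et al. (2026) give optimal one-layer weights for noisy linear dynamical systems. These works address different statements. The only earlier proof we know of the theorem below is the original one.

## 3 Linear attention on augmented tokens

We use the setting of Sander et al. (2024).

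**Token encoding.** A context matrix $W$ is drawn from a distribution $\mathcal W$ on the unitary group $U(d)$. The states and the augmented tokens are

$$s_t=W^{t-1}1_d\quad(t\ge0),\qquad e_t=(0,s_t,s_{t-1})\in\mathbb C^{3d}\quad(t\ge1).$$

The value of $s_0$ is discussed in Remark 1.

**Assumption 1** (Commutativity). $W=\operatorname{diag}(\lambda)$, where $\lambda_1,\dots,\lambda_d$ are independent and uniform on the unit circle.

**Model and training loss.** For $\theta=(A,B)$, the prediction and the population loss are

$$\mathcal T_\theta(e_{1:T})=\Big(e_T+\sum_{t=1}^T\langle Ae_T|e_t\rangle Be_t\Big)_{1:d},\qquad \ell(\theta)=\sum_T\mathbb E\,\|\mathcal T_\theta(e_{1:T})-s_{T+1}\|^2 .$$

**Assumption 2** (Scalar blocks). For real parameters $a_1,\dots,a_4,b_1,b_2$,

$$A=\begin{pmatrix}0&0&0\\0&a_1I&a_2I\\0&a_3I&a_4I\end{pmatrix},\qquad B=\begin{pmatrix}0&b_1I&b_2I\\0&0&0\\0&0&0\end{pmatrix}.$$

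Multiplying out the blocks gives

$$\mathcal T_\theta(e_{1:T})=\sum_{t=1}^T\big(a_1s_t^\star s_T+a_2s_t^\star s_{T-1}+a_3s_{t-1}^\star s_T+a_4s_{t-1}^\star s_{T-1}\big)\big(b_1s_t+b_2s_{t-1}\big).\tag{1}$$

**In-context mapping.** When $\mathcal T_\theta(e_{1:T})=\Gamma(e_{1:T})\,s_T$, the matrix $\Gamma(e_{1:T})$ acts as an estimate of $W$, and $\Gamma$ is called an *in-context mapping*. The inner objective is the least-squares error on the pairs stored in the tokens:

$$L(V,e_{1:T})=\frac12\sum_{t=1}^T\|s_t-Vs_{t-1}\|^2,\qquad -\nabla L(0,e_{1:T})=\sum_{t=1}^Ts_ts_{t-1}^\star .\tag{2}$$

The gradient in $V$ is taken for the inner product $\operatorname{Re}\operatorname{Tr}(U^\star V)$.

## 4 Gradient descent as the term of top degree

We state the theorem as an equivalence, so that it covers both the optimality of the announced parameters and the absence of other minimizers.

**Proposition 1** (Optimality of one gradient step; Sander et al., 2024). *Under Assumptions 1 and 2, $\theta$ is a global minimizer of $\ell$ if and only if*

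$$a_1+a_4=a_2=b_2=0\qquad\text{and}\qquad a_3b_1=\eta_*,\tag{3}$$

*where*

$$\eta_*=\frac{\sum_T T}{\sum_T\big(T^2+(d-1)T\big)}.$$

*Every minimizer has the in-context mapping $\Gamma(e_{1:T})=-\eta_*\nabla L(0,e_{1:T})$, which is one step of gradient descent from $0$. For fixed $d$, one has $\eta_*\sim\frac{3}{2T_{\max}}$ as $T_{\max}\to\infty$.*

*Proof sketch.* The target $s_{T+1}=\lambda^T$ has degree $T$ in $\lambda$. In (1), the term with coefficient $\eta=a_3b_1$ has degree $T$, and all others have lower degree. Each coordinate of that term consists of $T$ copies of the target and $(d-1)T$ other distinct monomials, all multiplied by $\eta$. The mean squared error per coordinate is therefore $(T\eta-1)^2+(d-1)T\eta^2$, plus the mean square of the lower-degree part, which can be set to zero. ∎

Appendix A.1 gives the complete proof.

**Comparison with the original proof.** Sander et al. (2024, Appendix A.3) expand the square and distinguish four patterns of indices for the quadratic term and two for the linear term. They prove that two index sets coincide in order to reassemble part of the expansion into a square. They then solve a system of bilinear equations by cases, and return to the index patterns to obtain the constant $T^2+(d-1)T$.

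The selection rule that emerges from their cases, written $\alpha_1-\alpha_2=\beta_1-\beta_2$ in their notation, says that two terms have equal degree. Starting from the degree removes the expansion, the cases and the reassembly, and the constant becomes a count of monomials. Evaluating the model at $W=zI$ replaces the bilinear system by a factorization of $z^3$.

**Remark 1** (The first token). The computation of Sander et al. uses $s_0=W^{-1}s_1$ and the $T$-term gradient in (2), and we follow it. Their displayed inner objective omits the pair $(s_0,s_1)$, which corresponds instead to the padding $s_0=0$ used by Zheng et al. (2024). Our argument covers that convention too: every minimizer still performs one gradient step from $0$, with $T$ replaced by $T-1$ in the summands defining $\eta_*$ (Appendix A.2).

## 5 Non-commuting context matrices

Sander et al. study non-commuting matrices experimentally and leave their theory open. Degree remains meaningful for such matrices, because it records how a function changes when $W$ is multiplied by a phase. This suggests the following weakening of Assumption 1.

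**Assumption 3** (Phase invariance). The support of $\mathcal W$ contains $I$, and $zW$ has the same distribution as $W$ whenever $|z|=1$.

The Haar measure on $U(d)$ is an example.

**Proposition 2** (One gradient step without commutativity). *Under Assumptions 2 and 3, the global minimizers of $\ell$ are exactly the parameters satisfying (3), where now*

$$\eta_*=\frac{\sum_T\sum_{k=1}^T\mathbb E|p_k|^2}{\sum_T\mathbb E\big\|\sum_{k=1}^Tp_k\,s_{T+1-k}\big\|^2}>0,\qquad p_k=1_d^\star W^k1_d .$$

*Each of them has the in-context mapping $-\eta_*\nabla L(0,e_{1:T})$.*

This is proved in Appendix A.3. It is not used in the proof of Proposition 1.

## Conclusion

One gradient step is optimal in this model because it is the only term of the attention layer that has the degree of the next token. The remaining terms are orthogonal to both the step and the target, so they can only increase the loss. For commuting matrices, counting monomials gives the step size.

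**Future work.** Proposition 2 keeps the scalar blocks of Assumption 2, and does not identify the best unconstrained $A$ and $B$. It also leaves out the Haar measure on the real orthogonal group, where the only available phases are $\pm1$ and degrees of equal parity are no longer separated.

## A Proofs

### A.1 Proof of Proposition 1

The $\lambda_j$ are independent, with $\bar\lambda_j=\lambda_j^{-1}$ and $\mathbb E\lambda_j^k=\delta_{k=0}$. Hence the monomials $\lambda_1^{n_1}\cdots\lambda_d^{n_d}$, $n\in\mathbb Z^d$, are orthonormal. We call $n_1+\dots+n_d$ the degree of such a monomial.

**The loss.** Let $p_k=\sum_j\lambda_j^k$, so that $s_t^\star s_u=p_{u-t}$. With $k=T+1-t$, equation (1) becomes

$$\mathcal T_\theta(e_{1:T})=\sum_{k=1}^T\big(a_3p_k+(a_1+a_4)p_{k-1}+a_2p_{k-2}\big)\big(b_1\lambda^{T-k}+b_2\lambda^{T-k-1}\big).\tag{4}$$

The product of the two leading terms has degree $T$, and every other product has lower degree. Thus

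$$\mathcal T_\theta(e_{1:T})=\eta\,g_T+r_T,\qquad \eta=a_3b_1,\qquad g_T=\sum_{k=1}^Tp_k\lambda^{T-k},$$

where $r_T$ contains only monomials of degree less than $T$. The $i$-th coordinate of the error $\mathcal T_\theta(e_{1:T})-\lambda^T$ is therefore

$$(T\eta-1)\,\lambda_i^T+\eta\sum_{j\ne i}\sum_{k=1}^T\lambda_j^k\lambda_i^{T-k}+(r_T)_i .$$

The $1+(d-1)T$ monomials written out here are distinct, because $k\ge1$. They have degree $T$, so none occurs in $r_T$. By orthonormality,

$$\ell(\theta)=d\sum_T\Big[(T\eta-1)^2+(d-1)T\eta^2\Big]+\sum_T\mathbb E\|r_T\|^2.\tag{5}$$

**The minimizers.** The first sum in (5) is a strictly convex quadratic in $\eta$, minimal at $\eta_*>0$. The second is nonnegative, and by (4) it vanishes when $a_1+a_4=a_2=b_2=0$. So the parameters satisfying (3) minimize both sums at once.

Conversely, any minimizer must then also minimize both sums. Hence $\eta=\eta_*$ and $r_T=0$ almost surely, so $r_T=0$ on the whole torus by continuity. Take $\lambda=z1_d$ with $|z|=1$, for which $p_k=dz^k$. Dividing one coordinate of $\mathcal T_\theta(e_{1:T})=\eta_*g_T$ by $dTz^{T-3}$, we get from (4)

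$$\big(a_3z^2+(a_1+a_4)z+a_2\big)\big(b_1z+b_2\big)=\eta_*z^3.\tag{6}$$

This holds for infinitely many $z$, so it is an identity of polynomials. Both factors divide $z^3$ and are therefore monomials. Since $a_3b_1\ne0$, it follows that $a_1+a_4=a_2=b_2=0$.

**The gradient step.** By (2), a minimizer outputs

$$\eta_*g_T=\eta_*\sum_{t=1}^Ts_ts_{t-1}^\star s_T=-\eta_*\nabla L(0,e_{1:T})\,s_T.\tag{7}$$

Finally, for fixed $d$, the numerator of $\eta_*$ is equivalent to $T_{\max}^2/2$ and its denominator to $T_{\max}^3/3$. Hence $\eta_*\sim 3/(2T_{\max})$. ∎

### A.2 Proof of Remark 1

Setting $s_0=0$ only deletes terms from the expansion of (1). It removes the term $k=T$ from $g_T$. The new remainder $r_T$ still has only monomials of degree less than $T$, and it vanishes when $a_1=a_2=a_4=b_2=0$.

Hence (5) holds with $T-1$ in place of $T$ inside the square bracket, and its two sums can again be minimized at once. Every minimizer therefore has $r_T=0$ and the stated value of $\eta$. Its output is given by (7), where the term $t=1$ is now zero. ∎

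### A.3 Proof of Proposition 2

Say that a continuous map $f:U(d)\to\mathbb C^d$ has degree $m$ if $f(zW)=z^mf(W)$ whenever $|z|=1$. If $f$ and $h$ have degrees $m\neq n$, phase invariance gives $\mathbb E[h^\star f]=z^{m-n}\,\mathbb E[h^\star f]$ for all such $z$. Thus $\mathbb E[h^\star f]=0$.

Since $W$ is unitary, $s_t^\star s_u=p_{u-t}$ still holds, and so does (4) with $W^m1_d$ in place of $\lambda^m$. Hence $\mathcal T_\theta(e_{1:T})=\eta g_T+r_T$, with $\eta=a_3b_1$ and $g_T=\sum_{k=1}^Tp_ks_{T+1-k}$. Both $g_T$ and $s_{T+1}$ have degree $T$, while $r_T$ is a sum of maps of lower degree. Therefore

$$\ell(\theta)=\sum_T\mathbb E\|\eta g_T-s_{T+1}\|^2+\sum_T\mathbb E\|r_T\|^2 .$$

We have $s_{T+1}^\star g_T=\sum_{k=1}^Tp_kp_{-k}=\sum_{k=1}^T|p_k|^2$. The continuous maps $p_1$ and $g_T$ are nonzero at $I$, which lies in the support, so $\mathbb E|p_1|^2>0$ and $\mathbb E\|g_T\|^2>0$. The first sum is thus a strictly convex quadratic in $\eta$, minimal at the stated $\eta_*>0$. Parameters satisfying (3) minimize it and make the second sum vanish.

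Conversely, a minimizer has $\eta=\eta_*$ and, by continuity, $r_T=0$ on the support of $\mathcal W$. By Assumption 3, this support contains every $zI$ with $|z|=1$. Evaluating there gives (6), and hence (3). Equation (7) identifies the in-context mapping. ∎
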